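# A Short Proof of the Specialization Bound for the J-Measure

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The ITRULE algorithm of Smyth and Goodman prunes its search with an upper bound on the J-measure of every specialization of a rule, where the measure is taken over the rule's conclusion and its complement. The original proof has three cases and two optimization lemmas. Later general methods reach the bound through convexity or through monotonicity axioms. We prove the full bound by one chain of inequalities, using only that the logarithm is increasing and that adding a condition cannot make an event more probable. The same chain identifies the cases of equality.**

*Index Terms*— **Branch and bound, cross entropy, J-measure, rule induction, specialization.**

## I. A Statement of the Pruning Problem

Suppose that an analyst is searching a database for informative rules and has just evaluated "if $y$ then $x$." Each extra condition $z$ gives a specialized rule, "if $y$ and $z$ then $x$," which fires no more often but may be more accurate. There are usually far too many such rules to inspect. How informative can any of them be, given only the statistics of the rule in hand?

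Smyth and Goodman answered this question for their J-measure in the specialization theorem of [1, Section V]. The theorem allows ITRULE to abandon a branch of the search without losing a better rule. The purpose of this paper is to give a simpler proof of it.

Section II reviews earlier arguments, and Section III fixes the notation. Section IV states the theorem and its cases of equality. Section V compares the proof with its predecessors. The proofs, which rely on no cited result, are in the Appendix.

## II. Background on Specialization Bounds

Earlier approaches fall into three groups. The first is direct optimization. Smyth and Goodman [1, Appendix] distinguish three cases according to the position of $p(x|y,z)$ relative to $p(x)$ and $p(x|y)$. They introduce the parameter $\theta=p(x|y,\bar z)$, optimize over it in two lemmas, and then discard a negative term of the J-measure. We take the idea of discarding that term from them.

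The second approach is convexity. Morishita and Sese [2] bound convex measures such as $\chi^2$ by their values at corners of the region of feasible counts. Nijssen, Guns, and De Raedt [3] develop this approach in ROC space. The method applies to the J-measure, as we recall in Section V. In subgroup discovery, attainable bounds of this kind are called tight optimistic estimates [4].

The third approach is axiomatic. Hämäläinen [5, Theorem 2] bounds every measure that satisfies four axioms on its minimum and its monotonicity. She verifies the axioms, using differentiation, for the J-measure restricted to positive dependence [5, Theorem 3(e)]. Applying her result to both $x$ and $\bar x$ recovers the bound of [1]. Her argument, like ours, looks at the direction of the *specialized* rule and uses $p(x,y,z)\le p(x,y)$.

This last inequality is the monotonicity of support familiar from association rule mining [6]. Petitjean *et al.* [7, Section 3.3.2] combine it with the removal of a nonpositive term to bound a different measure, the leverage of a sequential pattern.

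Thus neither the theorem nor the individual ingredients of our proof are new. Our contribution is to show that these ingredients suffice for the J-measure, without optimization, convexity, or axioms.

## III. The J-Measure in Terms of Joint Probabilities

Let $x$, $y$, and $z$ be events, and let $\bar x$ be the complement of $x$. In applications $x$ is an assignment $\boldsymbol X=x$, while $y$ and $z$ are conjunctions of any number of conditions. Logarithms are to base 2, and a term with coefficient zero is taken to be zero. Following [1], write

$$
p_x=p(x),\qquad p_g=p(x|y),\qquad p_s=p(x|y,z).
$$

For $0<p_x<1$ and $p(y,z)>0$, the J-measure of the specialized rule is

$$
J_s=p(y,z)\left(p_s\log\frac{p_s}{p_x}+(1-p_s)\log\frac{1-p_s}{1-p_x}\right). \tag{1}
$$

The J-measure $J_g$ of the general rule is obtained by taking $z$ to be the certain event. Multiplying out (1) gives the form that we will use:

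$$
J_s=p(x,y,z)\log\frac{p_s}{p_x}+p(\bar x,y,z)\log\frac{1-p_s}{1-p_x}. \tag{2}
$$

## IV. The Basis for Pruning: Bounding the Specialized Rule

The following is the result stated in [1, (16)–(17)].

*Theorem (Smyth and Goodman):* For any events $x,y,z$ with $0<p_x<1$ and $p(y,z)>0$,

$$
J_s\le \max\left\{p(x,y)\log\frac1{p_x},\ \ p(\bar x,y)\log\frac1{1-p_x}\right\}. \tag{3}
$$

Equivalently,

$$
J_s\le p(y)\max\left\{p_g\log\frac1{p_x},\ \ (1-p_g)\log\frac1{1-p_x}\right\}. \tag{4}
$$

The idea of the proof is that evidence cannot raise the probabilities of both $x$ and $\bar x$. At most one term of (2) is therefore positive, and that term is no larger than its counterpart in (3).

The hypotheses serve only to make (1) meaningful. If $p(y,z)=0$ or $p_x\in\{0,1\}$, our convention gives $J_s=0$ and the bound still holds. No relation between $p_g$ and $p_x$ is assumed, so the case $p_g=p_x$, which [1] sets aside, is included.

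Smyth and Goodman also observe that the bound can be achieved. The proof tells us exactly when.

*Corollary:* Under the hypotheses of the theorem, equality holds in (3) if and only if $y\cap z$ coincides, up to probability zero, with $y\cap u$ for some $u\in\{x,\bar x\}$ that maximizes $p(u,y)\log(1/p(u))$.

In particular, if $z$ may be any event, the choice $z=u$ attains the bound. Hence no smaller bound can be given in terms of $p_x$, $p(y)$, and $p_g$ alone, although a particular database need not contain a condition that attains it. The discussion in [1] confines achievability to $p(y)\le\min\{p(x),p(\bar x)\}$, but (3) needs no such restriction. Taking $z$ to be the certain event shows that $J_g$ also obeys (3), strictly unless $p_g$ is 0 or 1.

As an example, let $p_x=3/4$, $p(y)=1/2$, and $p_g=4/5$. The two entries in (3) are

$$
0.4\log(4/3)\approx0.166\text{ bits}\qquad\text{and}\qquad 0.1\log4=0.2\text{ bits}.
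$$

The general rule is evidence for $x$, yet the best conceivable specialization isolates its exceptions and predicts $\bar x$. Thus the direction of the general rule does not determine which entry matters.

## V. On the Simplicity of the Proof

Two choices account for the shortening of the argument in [1, (28)–(58)]. The first concerns the freedom to exchange $x$ and $\bar x$. In [1] it is used to arrange $p_g>p_x$, which leaves three ranges for $p_s$. We use it to arrange $p_s\ge p_x$, which leaves one.

The second choice is to keep the product $p(y,z)p_s$ together as the joint probability $p(x,y,z)$. The two lemmas of [1] serve to establish

$$
p(z|y)\le\frac{p_g}{p_s}\qquad\text{and}\qquad p(z|y)\le\frac{1-p_g}{1-p_s}.
$$

After clearing denominators and multiplying by $p(y)$, these read $p(x,y,z)\le p(x,y)$ and $p(\bar x,y,z)\le p(\bar x,y)$. Each follows from an inclusion of events, so there is no need to introduce $\theta$ or to optimize over it.

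A proof by convexity regards (2) as a function of the pair $(p(x,y,z),p(\bar x,y,z))$ on the rectangle $[0,p(x,y)]\times[0,p(\bar x,y)]$. One must show that this function is convex, for instance by the log-sum inequality, and then pass to the four corners. The corner values are zero, the two entries in (3), and $J_g$. A further argument is therefore needed to show that $J_g$ obeys (3), which is itself an instance of the theorem. Our proof treats all points of the rectangle at once.

The axiomatic proof requires a verification of the axioms, followed by a geometric argument about the feasible region. Both general methods have the advantage of covering other measures, but the J-measure needs neither.

## VI. Conclusion

Once the J-measure is written with joint probabilities as its coefficients, the specialization bound follows by discarding one term and enlarging the other. This gives the theorem of Smyth and Goodman at full strength. It also shows that, in the nondegenerate case, the bound is attained precisely when the added condition keeps all the covered examples of a maximizing outcome and none of the other.

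## Appendix

*Proof of the Theorem (Section IV):* Exchanging $x$ and $\bar x$ changes neither side of (3), and replaces $p_s,p_x$ by $1-p_s,1-p_x$. We may therefore assume that $p_s\ge p_x$. Then $1-p_s\le1-p_x$, so the second term of (2) is at most zero. Using next $p_s\le1$, and then $p(x,y,z)\le p(x,y)$ with $\log(1/p_x)>0$, we obtain

$$
J_s\ \le\ p(x,y,z)\log\frac{p_s}{p_x}\ \le\ p(x,y,z)\log\frac1{p_x}\ \le\ p(x,y)\log\frac1{p_x}. \tag{5}
$$

The last quantity is one of the two entries in (3). ∎

*Proof of the Corollary (Section IV):* If $y\cap z$ coincides with $y\cap u$ up to probability zero, then $p(u|y,z)=1$ and (2) reduces to $p(u,y)\log(1/p(u))$. For a maximizing $u$, this is the right-hand side of (3).

Conversely, suppose that equality holds in (3), and label the outcomes so that $p_s\ge p_x$. Then $x$ attains the maximum and every step of (5) is an equality. Since $p(x,y,z)=p(y,z)p_s>0$, the second step forces $p_s=1$, that is, $p(\bar x,y,z)=0$. Since $\log(1/p_x)>0$, the third step forces $p(x,y,\bar z)=0$. These two null events make up the symmetric difference of $y\cap z$ and $y\cap x$. ∎

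## References

[1] P. Smyth and R. M. Goodman, "An information theoretic approach to rule induction from databases," *IEEE Trans. Knowl. Data Eng.*, vol. 4, no. 4, pp. 301–316, Aug. 1992.

[2] S. Morishita and J. Sese, "Traversing itemset lattices with statistical metric pruning," in *Proc. ACM Symp. Principles of Database Systems*, 2000.

[3] S. Nijssen, T. Guns, and L. De Raedt, "Correlated itemset mining in ROC space: A constraint programming approach," in *Proc. 15th ACM SIGKDD Int. Conf. Knowledge Discovery and Data Mining*, 2009, pp. 647–656.

[4] H. Grosskreutz, S. Rüping, and S. Wrobel, "Tight optimistic estimates for fast subgroup discovery," in *Proc. ECML PKDD*, 2008.

[5] W. Hämäläinen, "General upper bounds for well-behaving goodness measures on dependency rules," arXiv:1405.1339, 2014.

[6] R. Agrawal and R. Srikant, "Fast algorithms for mining association rules," in *Proc. 20th Int. Conf. Very Large Data Bases*, 1994.

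[7] F. Petitjean, T. Li, N. Tatti, and G. I. Webb, "Skopus: Mining top-k sequential patterns under leverage," arXiv:1506.08009, 2015.
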